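\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Minimax calibration of chain goodness-of-fit tests\\ with any number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain test applies statistics \(T_0,\ldots,T_L\) in a fixed order and
lets stage \(r\) remove null probability \(b_r\) from the samples that
have survived so far. Its boundaries are estimated from \(m\) null
simulations, and each estimate inherits the errors of its predecessors.
Guchenko proved that this calibration is strongly consistent for a fixed
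finite chain with regular conditional quantiles, without giving a rate.

We determine the worst-case accuracy at every \(m\), with no condition on
the null law or the statistics. At level \(\alpha<1/2\), an
order-statistic calibration disagrees with the population test with null
probability at most
\[
\Phi=\frac1{m+1}\sum_r\min_k\E\bigl|\Bin(m+1,b_r)-k\bigr|,
\]
and no method using the same simulations can guarantee less than
\((1-\alpha)^2\Phi\). An exponential inequality, on a scale free of
\(L\), gives strong consistency for every fixed chain, finite or infinite,
and for growing chains under a necessary and sufficient condition on the
budgets. We also obtain simultaneous distribution-free confidence
intervals for the population boundaries.

With \(J\) equal budgets, the worst-case disagreement can be made
\(o(\alpha)\) exactly when \(m\alpha\gg J\). Recovering the stage that
rejects is much harder: \(m\alpha\gg J^3\) suffices, and every method
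needs \(m\alpha\gg J^3/\log J\).
\end{abstract}

\section{Introduction}

Suppose that a Kolmogorov--Smirnov test is supplemented with a hundred
diagnostics, each calibrated on the simulated null samples that pass all
earlier checks. The first critical value carries a small error. That
error changes the samples from which the second critical value is
estimated, and both errors affect the third. Bounding each new error by
the sum of the earlier ones doubles the bound at every step. It is
therefore unclear whether a million simulations are ample or far too few.

The question arises from the chain test of Guchenko \cite{guchenko}, which
divides the level among an ordered list of statistics. The main
convergence result there, Proposition~3.1, shows that the estimated
boundaries, survivor fractions, conditional levels and size converge
almost surely. It assumes a fixed finite chain whose conditional
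distribution functions are continuous and strictly increasing near the
boundaries, and it gives no rate. The same paper constructs a pooled-rank
test of exact size. It also gives boundary intervals, but these hold the
upstream filters fixed and so omit the inherited error.

The \emph{size} of such a procedure is well understood. Removing order
statistics in succession produces the statistically equivalent blocks of
Wald \cite{wald} and Tukey \cite{tukey}, whose probabilities have a
Dirichlet law. Li, Qiao, Guo and Sun \cite{coins} use this construction in
conformal prediction. They show that its pooled form can be run with
reusable thresholds, and they prove a shifted oracle inequality for a
learned allocation. Yang, Liu, Wang and Li \cite{yang} find the coverage
law when each stage has its own calibration fold, and bound an inventory
cost by passing threshold errors through sensitivity matrices. Joshi, Sun,
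Hassani and Dobriban \cite{multirisk} control several prioritized risks by
iterated thresholding, with tightness results under conditions on the
scores. Our concern is \emph{which} samples are rejected, since this
determines power and is not visible in the size.

For one statistic, the power lost through simulation was bounded by
J\"ockel \cite{jockel}, and optimal order-statistic estimators of a
quantile are studied in \cite{zielinski,malinovsky}. For several
statistics, a chain can be viewed as a matching market in which all
students rank the colleges in the same way. In that literature, Azevedo
and Leshno \cite{azevedo} prove convergence of cutoffs for a fixed number
of colleges, and Schwartz and Song \cite{schwartz} prove concentration
around the mean when college priorities are strongly correlated. We know
of no earlier minimax result for the rejection region of a chain or for
its stagewise partition.

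Our main result replaces the consistency theorem of \cite{guchenko} with
an assumption-free finite-sample bound
(Proposition~\ref{prop:accuracy}) and a lower bound for all calibration
methods (Proposition~\ref{prop:minimax}). At \(\alpha=0.05\) the lower
bound exceeds \(90\%\) of the upper bound, for every number of
simulations, every finite number of stages and every allocation. We also
identify the exact asymptotic minimax constant and characterize the
budgets that allow uniform consistency. A further result shows that the
simulation cost of first-rejection attribution is cubic in the number of
stages, up to a logarithm (Proposition~\ref{prop:attribution}).

Several tools are borrowed. The stability inequality behind the upper
bounds is an instance of the principle of Crandall and Tartar
\cite{crandall} that order-preserving, mass-conserving maps are
nonexpansive in \(L^1\). The resulting rate is familiar from estimating a
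discrete distribution in \(\ell_1\) \cite{han}. Our lower bounds use a
Ramsey reduction to order-invariant rules, as in \cite{moran}, and two
priors with matching low-order moments, as in \cite{lepski}.

\section{Perturbing the budgets of a chain test}

\subsection{Setting and notation}

Let \(Q_0\) be any probability law on a measurable space \(\cX\). In
goodness-of-fit testing, \(Q_0=P_0^{\otimes n}\). Fix real statistics
\(T_0,\ldots,T_L\) and positive budgets \(b_0,\ldots,b_L\) with sum
\(\alpha<1\). We write \(J=L+1\) and allow \(L=\infty\) unless stated
otherwise. Each stage rejects for large values. A two-sided stage is
represented by two consecutive stages with statistics \(T\) and \(-T\).

To break ties, every sample carries an independent uniform label, which we
regard as part of \(x\). Write \(x\succeq_r y\) if \(T_r(x)>T_r(y)\), or
if the values are equal and the label of \(x\) is at least that of \(y\).
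The labels play no role for statistics with continuous null laws.

A \emph{tail} for stage \(r\) is a set \(H_r\) such that \(y\in H_r\) and
\(x\succeq_r y\) imply \(x\in H_r\). Its boundary is
\(t_r=\inf_{H_r}T_r\), with \(\inf\emptyset=\infty\). Any two tails for
the same stage are nested. A \emph{chain} consists of one tail per stage,
and determines the survivor, first-rejection and rejection regions
\[
\cA_{-1}=\cX,\qquad
\cA_r=\cA_{r-1}\setminus H_r,\qquad
\cR_r=\cA_{r-1}\cap H_r,\qquad
\cR=\bigcup_r\cR_r .
\]
A \emph{population chain} satisfies \(Q_0(\cR_r)=b_r\) for all \(r\). One
exists because the labels remove atoms. Its conditional levels
\(\gamma_r=b_r/(1-\sum_{s<r}b_s)\) satisfy
\(\prod_r(1-\gamma_r)=1-\alpha\).

\subsection{Budget errors are not amplified}

\begin{proposition}[Nonexpansiveness of the chain]
\label{prop:contraction}
Let \((H_r)\) and \((H'_r)\) be chains for the same statistics, and put
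\(w_r=Q_0(\cR_r)\) and \(w'_r=Q_0(\cR'_r)\). For every \(r\),
\begin{equation}
\label{eq:onesided}
Q_0(\cA'_r\setminus\cA_r)\le\sum_{s\le r}(w_s-w'_s)_+ .
\end{equation}
Both \(Q_0(\cA_r\sd\cA'_r)\) and
\(Q_0\bigl(\cA_{r-1}\cap(H_r\sd H'_r)\bigr)\) are at most
\(\sum_{s\le r}|w_s-w'_s|\), and \(Q_0(\cR\sd\cR')\le\|w-w'\|_1\).
\end{proposition}

\paragraph{Proof idea.}
The two tails at a given stage are nested, so one of the two differences
between the survivor regions cannot grow. Conservation of probability then
controls the other. See Appendix~\ref{app:contraction}.

In particular, the budgets determine the regions up to null sets. From now
on, undecorated regions and boundaries refer to a population chain.

\section{Monte Carlo calibration and its optimal accuracy}

\subsection{Calibration by order statistics}

Let \(X_1^*,\ldots,X_m^*\) be independent draws from \(Q_0\), and put
\(M=m+1\). Choose integers \(k_r\ge0\) with \(K=\sum_r k_r\le m\). At
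stage \(r\), remove the \(k_r\) surviving draws that are largest for
\(\succeq_r\), and let \(\widehat H_r\) be the smallest tail containing
them. Hats denote the regions and boundaries of this chain. We write
\(\widehat H_r(k)\) when the counts need to be shown.

Throughout, \(N_r\sim\Bin(M,b_r)\). We use three choices of counts.
\begin{itemize}
\item \emph{Floor counts} are \(k_r=\lfloor Mb_r\rfloor\).
\item \emph{Median counts} take \(k_r\) to be a median of \(N_r\).
Markov's inequality gives \(k_r\le2Mb_r\), so \(K\le m\) if
\(\alpha<1/2\).
\item \emph{Unbiased counts} are random, independent of the draws, with
\(k_r\in\{\lfloor Mb_r\rfloor,\lceil Mb_r\rceil\}\) and \(\E k_r=Mb_r\).
The systematic rounding in \cite{guchenko} gives such counts with
\(K\le\lceil M\alpha\rceil\).
\end{itemize}
The size averaged over calibrations is \(\E K/M\). It is thus at most
\(\alpha\) for floor counts and exactly \(\alpha\) for unbiased counts.

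The pooled-rank test is covered by this construction, as observed in
\cite{coins}. While the observed sample survives, the pooled procedure
removes the same draws as above, and it removes the observed sample at
stage \(r\) exactly when that sample lies in \(\widehat H_r\).
Interpolated quantiles are treated in Section~\ref{sec:bracket}.

\subsection{Finite-sample accuracy}

Define the realized budgets and their total error by
\[
W_r=Q_0(\widehat\cR_r),\qquad D=\sum_r|W_r-b_r| .
\]

\begin{proposition}[Distribution-free accuracy of sequential calibration]
\label{prop:accuracy}
Let the null law, the statistics and \(L\le\infty\) be arbitrary, and let
the counts be deterministic. For \(x>0\), put
\(\delta(x)=(4\sqrt{Kx}+2x)/(M-K)\).
\begin{enumerate}
\item For all \(r\), the probabilities \(Q_0(\widehat\cR\sd\cR)\),
\(Q_0(\widehat\cA_r\sd\cA_r)\) and
\(Q_0\bigl(\cA_{r-1}\cap(\widehat H_r\sd H_r)\bigr)\) are at most \(D\).
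\item The law of \(D\) depends only on \((m,k,b)\), and
\begin{equation}
\label{eq:mean}
\E D=\frac1M\sum_r\E|N_r-k_r|,\qquad
\Pr\{D>\E D+\delta(x)\}\le e^{-x}.
\end{equation}
\item If an alternative satisfies \(Q_1\le\Lambda Q_0\), then
\(|Q_1(\widehat\cR)-Q_1(\cR)|\le\Lambda D\) and
\[
\Pr\bigl\{|Q_1(\widehat\cR)-\E Q_1(\widehat\cR)|>\Lambda\delta(x)\bigr\}
\le2e^{-x}.
\]
\end{enumerate}
\end{proposition}

\paragraph{Proof idea.}
The calibrated chain is itself a population chain, for the random budgets
\(W\). Proposition~\ref{prop:contraction} therefore reduces all errors to
the error in \(W\), which has Tukey's Dirichlet law. A representation of
that law by independent exponential variables gives the deviation bounds.
See Appendix~\ref{app:accuracy}.

By part 3, the variation of power between calibrations has a bound that
does not involve the number of stages. For unbiased counts we may average
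the first formula in \eqref{eq:mean} over \(k\). Since
\(u\mapsto|N_r-u|\) is affine between consecutive integers, this gives
\begin{equation}
\label{eq:unbiased}
\E Q_0(\widehat\cR\sd\cR)
\le\frac1M\sum_r\E|N_r-Mb_r|
\le\sum_r\sqrt{\frac{b_r(1-b_r)}M}
\le\sqrt{\frac{\alpha J}M}.
\end{equation}

\subsection{Strong consistency for arbitrary and growing chains}

The difficulty of an allocation is measured by
\[
\Psi_M(b)=\sum_r\min\bigl\{b_r,\sqrt{b_r/M}\bigr\}.
\]

\begin{proposition}[Strong consistency without regularity]
\label{prop:consistency}
Let the null law, the statistics, \(L\), the budgets and the deterministic
counts all depend on \(m\), with \(\limsup\alpha<1\). Suppose that
\begin{equation}
\label{eq:condition}
\Psi_M(b)\to0
\qquad\text{and}\qquad
\sum_r|k_r/M-b_r|\to0 .
\end{equation}
For floor counts, the first condition implies the second. Then, almost
surely, \(Q_0(\widehat\cR\sd\cR)\to0\), and the following tend to zero
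uniformly in \(r\):
\begin{enumerate}
\item \(Q_0(\widehat\cA_r\sd\cA_r)\);
\item the fraction of draws surviving stage \(r\), minus \(Q_0(\cA_r)\);
\item the empirical and the true conditional rejection rates of the
calibrated stage \(r\), each minus \(\gamma_r\).
\end{enumerate}
For a fixed chain, finite or infinite, \(\Psi_M(b)\to0\) always holds. In
that case \(\widehat t_r\to t_r\) almost surely whenever \(t_r\) is the
only \((1-\gamma_r)\)-quantile of \(T_r\) given \(\cA_{r-1}\).
\end{proposition}

\paragraph{Proof idea.}
Condition \eqref{eq:condition} gives \(\E D\to0\), and the deviation
probabilities in \eqref{eq:mean} can be made summable. See
Appendix~\ref{app:consistency}.

For example, an infinite chain with \(b_r\asymp(r+1)^{-a}\) has
\(\Psi_M(b)\) of order \(M^{-1/2}\) if \(a>2\), of order
\(M^{-1/2}\log M\) if \(a=2\), and of order \(M^{-(a-1)/a}\) if
\(1<a<2\).

\subsection{Optimality among all calibration methods}

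A \emph{calibration method} is any measurable, possibly randomized rule
that produces a region \(\widetilde\cR\) from the \(m\) draws. It may
depend on \(\cX\), the statistics and the budgets, but it learns about
\(Q_0\) only through the draws. Its output need not be a chain or have the
right size. Define
\[
\rho_m(b)=\sup_{\cX,T}\ \inf_{\widetilde\cR}\ \sup_{Q_0}\
\E Q_0(\widetilde\cR\sd\cR),
\qquad
\Phi_M(b)=\frac1M\sum_r\min_k\E|N_r-k| .
\]

\begin{proposition}[Minimax risk of calibration]
\label{prop:minimax}
For every \(m\ge1\), every finite \(L\) and all budgets with
\(\alpha<1/2\),
\begin{equation}
\label{eq:minimax}
(1-\alpha)^2\,\Phi_M(b)\le\rho_m(b)\le\Phi_M(b),
\qquad
\tfrac14\Psi_M(b)\le\Phi_M(b)\le\Psi_M(b).
\end{equation}
Median counts guarantee the upper bound on \(\rho_m\). The lower bound
holds even if the statistics are known to be independent and continuous.
For fixed budgets,
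\begin{equation}
\label{eq:constant}
\lim_{m\to\infty}\sqrt m\,\rho_m(b)
=\sqrt{\frac2\pi}\sum_r\sqrt{b_r(1-b_r)},
\end{equation}
and any counts with \(k_r=Mb_r+O(1)\) attain this constant.
\end{proposition}

\paragraph{Proof idea.}
Ramsey's theorem supplies, for each method, a null law on which that
method behaves almost like a rank rule. With independent statistics, the
best rank rule can be written down and its risk compared with
\(\Phi_M(b)\). The constant in \eqref{eq:constant} comes from a
multinomial submodel. See Appendix~\ref{app:minimax}.

Thus, for finite chains with \(\alpha<1/2\), the condition
\(\Psi_M(b)\to0\) is necessary as well as sufficient. If it fails, every
method is inconsistent along some sequence of null laws, even in
probability.

\subsection{The higher cost of first-rejection attribution}

A chain also reports which diagnostic rejected. Let \(\tau(x)=r\) on
\(\cR_r\) and \(\tau(x)=\infty\) outside \(\cR\), and define
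\(\widehat\tau\) in the same way. A displacement of probability changes
the final decision only once, but it can change the attribution at every
later stage.

\begin{proposition}[Cubic cost of attribution]
\label{prop:attribution}
For every finite chain,
\begin{equation}
\label{eq:attr-general}
Q_0(\widehat\tau\ne\tau)\le\sum_{r=0}^L(J-r)\,|W_r-b_r| .
\end{equation}
Now let \(J\ge2\), \(\alpha<1/2\) and \(b_r=\alpha/J\), and use unbiased
counts. There is an absolute constant \(c>0\) such that the following
hold.
\begin{enumerate}
\item For all statistics, null laws and \(m\),
\[
\E Q_0(\widehat\tau\ne\tau)\le\min\bigl\{2\alpha,\sqrt{\alpha J^3/M}\bigr\}.
\]
\item For some fixed statistics and null law,
\(\liminf_{m}\sqrt m\,\E Q_0(\widehat\tau\ne\tau)\ge c\sqrt{\alpha J^3}\).
\item For every \(m\) there are statistics for which every estimator
\(\widetilde\tau\) based on \(m\) draws satisfies
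\[
\sup_{Q_0}\E Q_0(\widetilde\tau\ne\tau)
\ge c\min\left\{\alpha,\sqrt{\frac{\alpha J^3}{M\log J}}\right\}.
\]
\end{enumerate}
\end{proposition}

\paragraph{Proof idea.}
The upper bound sums Proposition~\ref{prop:contraction} over the stages.
In the lower bounds, half of the stages release probability in a way that
does not average out. The other half share one statistic, so the released
probability shifts all their boundaries together. For part 3, the amount
released depends on parities that the draws cannot reveal. See
Appendix~\ref{app:attribution}.

\subsection{Boundary intervals and interpolated quantiles}
\label{sec:bracket}

\begin{proposition}[Bracketing by order-statistic chains]
\label{prop:bracket}
Let \(L<\infty\). Let \((H'_r)\) be any chain, possibly depending on the
draws, and let \(n_r\) be the number of draws that it first rejects at
stage \(r\). Let \(k^-\) and \(k^+\) be count vectors, each with sum at
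most \(m\). If \(k_r^-\le n_r<k_r^+\) for all \(r\), then
\begin{equation}
\label{eq:bracket}
\widehat H_r(k^-)\subseteq H'_r\subseteq\widehat H_r(k^+)
\qquad\text{for all }r.
\end{equation}
This has two consequences.
\begin{enumerate}
\item For deterministic \(k^\pm\), the population boundaries satisfy
\[
\Pr\bigl\{\widehat t_r(k^+)\le t_r\le\widehat t_r(k^-)\text{ for all }r\bigr\}
\ge1-\sum_r\Pr\bigl\{\Bin(m,b_r)\notin[k_r^-,k_r^+)\bigr\}.
\]
\item If \(n_r=k_r\) almost surely, for deterministic counts with
\(K+J\le m\), then
\[
\E Q_0(\cR'\sd\cR)\le\frac1M\sum_r\bigl(\E|N_r-k_r|+1\bigr).
\]
If the population chain is fixed and \(k_r/M\to b_r\), all conclusions of
Proposition~\ref{prop:consistency} hold for \((H'_r)\).
\end{enumerate}
\end{proposition}

\paragraph{Proof idea.}
Removing fewer draws upstream leaves more competitors downstream, which
can only raise later boundaries. See Appendix~\ref{app:bracket}.

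The intervals in part 1 use a single simulation bank and account for all
upstream error. Part 2 covers the implementation in \cite{guchenko} for
continuous statistics. Among \(N\) distinct values, exactly
\(\lceil(N-1)\gamma\rceil\) exceed the type-7 quantile of order
\(1-\gamma\). The counts are therefore deterministic and equal
\(Mb_r+O(1)\) for a fixed chain. Hence that implementation also attains
the minimax constant \eqref{eq:constant}.

\section{Illustration: KS augmented with variance and skewness}
\label{sec:illustration}

The experiment in \cite{guchenko} uses \(m=10^6\) and \(\alpha=0.05\). In
our notation it has five stages: one with budget \(0.049625\), and four
with budget \(0.00009375\). The type-7 counts are \(49625\) and
\(94,94,94,94\). Here
\[
\sum_r\sqrt{b_r(1-b_r)/M}<2.56\times10^{-4}.
\]
By Proposition~\ref{prop:bracket}, the implemented and population tests
disagree on a new null sample with probability below
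\(2.7\times10^{-4}\). This requires no information about the dependence
among the three statistics.

For a longer chain, take \(100\) equal budgets at the same level and ask
for an expected error of at most \(\alpha/10\). By \eqref{eq:unbiased},
\(2\times10^5\) simulations suffice for the decision. The corresponding
guarantee for attribution in Proposition~\ref{prop:attribution} calls for
\(2\times10^9\). The latter is a worst-case figure, and a particular set
of diagnostics may need far fewer.

\section{Conclusion}

Sequential calibration does not amplify errors in the rejection region.
Its worst-case error is governed by a sum of one-dimensional binomial
deviations, and no other use of the same simulations improves that bound
by more than a factor \((1-\alpha)^2\). Since \(Q_0\) is arbitrary, the
upper bounds also apply to Monte Carlo permutation calibration,
conditionally on the pooled data.

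Attribution needs more care, because its worst-case cost is cubic in the
length of the chain. We have found its order for order-statistic
calibration with equal budgets as \(m\to\infty\). For general methods, a
factor \(\sqrt{\log J}\) between our error bounds remains open. The lower
bounds concern independent null draws, and do not exclude gains from
importance sampling or analytic knowledge of the null.

\subsection*{Declaration on preparation}

This manuscript was written by an AI language model. No simulations were
run. The numbers in Section~\ref{sec:illustration} are evaluations of the
stated formulas.

\appendix

\section{Proofs of the propositions}

\subsection{Proof of Proposition~\ref{prop:contraction}}
\label{app:contraction}

\begin{proof}
Put \(u_r=Q_0(\cA'_r\setminus\cA_r)\) and
\(v_r=Q_0(\cA_r\setminus\cA'_r)\), so that \(u_{-1}=v_{-1}=0\). Since
\(u_r-v_r=Q_0(\cA'_r)-Q_0(\cA_r)\),
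\begin{equation}
\label{eq:balance}
u_r-v_r=u_{r-1}-v_{r-1}+w_r-w'_r .
\end{equation}
Suppose that \(H_r\subseteq H'_r\). A point of \(\cA'_r\setminus\cA_r\)
lies outside \(H_r\), and hence outside \(\cA_{r-1}\). Thus
\(u_r\le u_{r-1}\). If instead \(H'_r\subseteq H_r\), the symmetric
argument gives \(v_r\le v_{r-1}\), and \eqref{eq:balance} gives
\(u_r\le u_{r-1}+w_r-w'_r\). Induction proves \eqref{eq:onesided}. Adding
the corresponding bound for \(v_r\) bounds \(Q_0(\cA_r\sd\cA'_r)\). Taking
\(r=L\), or letting \(r\to\infty\), bounds \(Q_0(\cR\sd\cR')\).

It remains to consider \(\cA_{r-1}\cap(H_r\sd H'_r)\). If
\(H_r\subseteq H'_r\), this set lies in \(\cA_r\setminus\cA'_r\).
Otherwise its probability is
\[
w_r-Q_0(\cA_{r-1}\cap H'_r)\le w_r-w'_r+u_{r-1}.
\]
In both cases the probability is at most \(\sum_{s\le r}|w_s-w'_s|\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:accuracy}}
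\label{app:accuracy}

\begin{proof}
Part 1 is Proposition~\ref{prop:contraction}, applied to each realization
of the draws.

\emph{The law of \(W\).} We recall the argument of \cite{wald,tukey}.
Remove the \(K\) draws one at a time. With each, cut away the smallest
tail for the current stage that contains it. Let \(C_j\) be the region
left after \(j\) cuts, and put \(P_j=Q_0(C_j)\), with \(P_0=1\).

Condition on the indices and values of the first \(j-1\) removed draws.
The only constraint on the other \(M-j\) draws is that they lie in
\(C_{j-1}\), so they are iid from \(Q_0(\cdot\mid C_{j-1})\). Ties have
probability zero, so the next cut removes a fraction of \(P_{j-1}\)
distributed as the minimum of \(M-j\) independent uniforms. Therefore
\begin{equation}
\label{eq:renyi}
P_j=\exp\Bigl(-\sum_{i\le j}\frac{E_i}{M-i}\Bigr),\qquad j\le K,
\end{equation}
for independent standard exponentials \(E_i\). The differences
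\(P_{j-1}-P_j\) are thus distributed as the first \(K\) spacings of \(m\)
uniforms, and \(W_r\) is the sum of the \(k_r\) differences belonging to
stage \(r\). The law of \(W\) depends only on \((m,k)\). Moreover,
\(W_r\sim\operatorname{Beta}(k_r,M-k_r)\), with \(W_r=0\) if \(k_r=0\).

\emph{The mean.} For \(0<u<1\),
\[
\Pr(W_r>u)=\Pr\{\Bin(m,u)<k_r\}
=-\frac1M\frac{d}{du}\E\bigl(k_r-\Bin(M,u)\bigr)_+ .
\]
Integrating over \((b_r,1)\), and then using \(\E W_r=k_r/M\), gives
\begin{equation}
\label{eq:betabin}
\E(W_r-b_r)_+=\frac{\E(k_r-N_r)_+}M,\qquad
\E(b_r-W_r)_+=\frac{\E(N_r-k_r)_+}M .
\end{equation}
Summation yields the formula for \(\E D\).

\emph{Deviations.} We may assume \(K\ge1\). Let \(f\) be 1-Lipschitz for
\(\|\cdot\|_1\). By \eqref{eq:renyi}, the derivative of \(P_{j-1}-P_j\)
with respect to \(E_i\) is zero for \(j<i\), equals \(P_i/(M-i)\) for
\(j=i\), and equals \(-(P_{j-1}-P_j)/(M-i)\) for \(j>i\). The absolute
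values sum to at most \(a=2/(M-K)\). Hence \(f(W)\) is \(a\)-Lipschitz in
each \(E_i\).

Given the past, the \(i\)th Doob martingale increment of \(f(W)\) has the
form \(g(E_i)-\E g(E_i)\), where \(g\) is \(a\)-Lipschitz. Let \(E'_i\) be
an independent copy of \(E_i\). For \(0<a\lambda<1\), Jensen's inequality
and symmetry give
\[
\E e^{\lambda\{g(E_i)-\E g(E_i)\}}
\le\E\cosh\{a\lambda(E_i-E'_i)\}
=\frac1{1-a^2\lambda^2}
\le\exp\Bigl(\frac{a^2\lambda^2}{1-a\lambda}\Bigr).
\]
Multiply these \(K\) bounds and apply Markov's inequality with
\(a\lambda=\sqrt x/(\sqrt K+\sqrt x)\). This gives
\begin{equation}
\label{eq:concentration}
\Pr\bigl\{f(W)-\E f(W)>a(2\sqrt{Kx}+x)\bigr\}\le e^{-x}.
\end{equation}
The choice \(f(w)=\|w-b\|_1\) completes part 2.

For part 3, let \(\cR(w)\) be the rejection region of a chain with
first-rejection probabilities \(w\). By
Proposition~\ref{prop:contraction} and \(Q_1\le\Lambda Q_0\), the function
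\(f(w)=Q_1(\cR(w))/\Lambda\) is well defined and 1-Lipschitz. Since
\(Q_1(\widehat\cR)=\Lambda f(W)\), the first claim is immediate. The
second is \eqref{eq:concentration} for \(f\) and \(-f\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:consistency}}
\label{app:consistency}

\begin{proof}
For floor counts,
\(|k_r/M-b_r|\le\min\{b_r,1/M\}\le\min\{b_r,\sqrt{b_r/M}\}\). For any
counts, the inequality \(\E|N_r-Mb_r|\le\min\{2Mb_r,\sqrt{Mb_r}\}\) gives
\[
\E D\le2\Psi_M(b)+\sum_r|k_r/M-b_r|\longrightarrow0 .
\]
Also \(\limsup K/M<1\), so \(\delta(2\log m)\to0\). By \eqref{eq:mean} and
the Borel--Cantelli lemma, \(D\to0\) almost surely, however the draws for
different \(m\) are coupled. This proves the claims about symmetric
differences.

The survivor fraction and the two conditional rates are, respectively,
\[
1-\frac1m\sum_{s\le r}k_s,\qquad
\frac{k_r/m}{1-\sum_{s<r}k_s/m},\qquad
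\frac{W_r}{1-\sum_{s<r}W_s}.
\]
Both \(\|k/m-b\|_1\) and \(\|W-b\|_1\) tend to zero, and the denominators
are at least \(1-\alpha-o(1)\). This gives the uniform convergence.

For a fixed chain, \(\Psi_M(b)\to0\) by dominated convergence. Let \(F_r\)
be the distribution function of \(T_r\) given \(\cA_{r-1}\). Uniqueness of
the quantile means that
\(F_r(t_r-\varepsilon)<1-\gamma_r<F_r(t_r+\varepsilon)\) for all
\(\varepsilon>0\). Part 1 of Proposition~\ref{prop:accuracy} gives
\(Q_0(\widehat H_r\mid\cA_{r-1})\to\gamma_r\). This conditional
probability is at most \(1-F_r(t_r+\varepsilon)\) if
\(\widehat t_r>t_r+\varepsilon\), and at least
\(1-F_r(t_r-\varepsilon)\) if \(\widehat t_r<t_r-\varepsilon\). Each case
can therefore occur only finitely often.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}
\label{app:minimax}

\begin{proof}
The bound \(\rho_m\le\Phi_M\) follows from
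Proposition~\ref{prop:accuracy} with median counts. Write
\[
g_k(p)=\E|\Bin(M,p)-k|,\qquad \mu(p)=\frac1M\min_{0\le k\le M}g_k(p),
\]
so that \(\Phi_M(b)=\sum_r\mu(b_r)\).

\emph{Step 1: reduction to ranks.} Take \(\cX=\mathbb R^J\), with the
coordinates as statistics, and fix a method. Let
\(\varphi(x_0,\ldots,x_m)\) be the probability, over labels and internal
randomization, that the method rejects \(x_0\) when calibrated on
\(x_1,\ldots,x_m\). For an \(M\times J\) array \(z\) of positive integers,
let \(\bar\varphi(z)\) be the average of \(\varphi\) over
\(z+[0,1)^{M\times J}\).

An array with distinct entries is determined by its set of entries and its
order pattern. Fix \(\varepsilon>0\), and color each \(MJ\)-element subset
of \(\mathbb N\) by the list of values
\(\lfloor\bar\varphi/\varepsilon\rfloor\) over all patterns. There are
finitely many colors. By Ramsey's theorem, some infinite
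\(S\subseteq\mathbb N\) has all its \(MJ\)-element subsets of one color.
On arrays with distinct entries from \(S\), the function \(\bar\varphi\)
is then within \(\varepsilon\) of a \([0,1]\)-valued function
\(\varphi_0\) of the pattern.

Choose blocks \(S_0<\cdots<S_L\) in \(S\), each with \(G\) elements. Under
\(Q_0\), let the coordinates be independent, with coordinate \(r\) uniform
on \(S_r+[0,1)\). Draw \(X_0^*,\ldots,X_m^*\) independently from \(Q_0\),
and put \(Y=\mathbf 1\{X_0^*\in\cR\}\). The pattern of this array is
determined by the ranks within its columns.

Except with probability at most \(JM^2/G\), all integer parts are distinct
and no coordinate of \(X_0^*\) lies in the unit interval containing its
population boundary. This event depends only on the integer parts. On it,
the integer parts determine \(Y\), and the conditional error probability
is \(|\bar\varphi-Y|\). The risk of the method is therefore at least
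\[
\E|\varphi_0-Y|-\varepsilon-JM^2/G
\ \ge\ \E\min\{\theta,1-\theta\}-\varepsilon-JM^2/G,
\]
where \(\theta=\Pr(Y=0\mid\text{column ranks})\). The law of \(\theta\),
computed next, does not depend on \(S\) or \(G\). Letting \(G\to\infty\)
and \(\varepsilon\to0\) gives
\begin{equation}
\label{eq:rankrisk}
\rho_m(b)\ge\E\min\{\theta,1-\theta\}.
\end{equation}

\emph{Step 2: the best rank rule.} By independence, \(H_r\) has marginal
probability \(\gamma_r\). Hence \(\theta=\prod_r\theta_r\), where the
factors
\[
\theta_r=\Pr(X_0^*\notin H_r\mid\text{ranks in column }r)
\]
are independent and have means \(1-\gamma_r\). Let
\(B\sim\Bin(M,\gamma_r)\). Ranks are independent of order statistics, so
\(\theta_r=\Pr(B<j)\) when \(X_0^*\) is the \(j\)th largest in column
\(r\). This rank is uniform on \(\{1,\ldots,M\}\). Since
\[
\E|B-k|=\sum_{1\le j\le k}\Pr(B<j)+\sum_{k<j\le M}\Pr(B\ge j)
\]
and \(\Pr(B<j)\) increases with \(j\), we obtain
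\(\E\min\{\theta_r,1-\theta_r\}=\mu(\gamma_r)\).

We claim that
\begin{equation}
\label{eq:product}
\min\{\theta,1-\theta\}\ge
\sum_r\min\{\theta_r,1-\theta_r\}\prod_{s\ne r}\theta_s^2 .
\end{equation}
The right side is at most
\(\sum_r(1-\theta_r)\prod_{s\ne r}\theta_s\le1-\theta\). To compare it
with \(\theta\), put \(u_r=\min\{1,(1-\theta_r)/\theta_r\}\), so that
\(\theta_r\le1/(1+u_r)\). The right side of \eqref{eq:product} equals
\[
\theta\sum_ru_r\prod_{s\ne r}\theta_s
\le\theta\,\frac{\sum_r(u_r+u_r^2)}{\prod_s(1+u_s)}.
\]
Relabel so that \(u_0\) is largest. Then
\(\sum_ru_r^2\le1+\sum_{r>0}u_0u_r\), and expanding the denominator shows
that the fraction is at most one. This proves \eqref{eq:product}.

Take expectations in \eqref{eq:product} and use
\(\E\theta_s^2\ge(1-\gamma_s)^2\). Together with \eqref{eq:rankrisk}, this
gives
\begin{equation}
\label{eq:gammabound}
\rho_m(b)\ge(1-\alpha)^2\sum_r\frac{\mu(\gamma_r)}{(1-\gamma_r)^2}.
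\end{equation}

\emph{Step 3: from conditional levels to budgets.} We show that
\(\mu(p)/(1-p)^2\) is nondecreasing on \((0,1)\). Let \(B\sim\Bin(M,p)\),
and let \(k\) minimize \(g_k(p)\). Then \(k\) is a median, so
\(\Pr(B\ge k)\ge1/2\) and
\begin{align*}
g_k'(p)&=M\bigl[2\Pr\{\Bin(m,p)\ge k\}-1\bigr]\\
&=M\bigl[2\Pr(B\ge k)-1\bigr]-2k\Pr(B=k)\ \ge\ -2k\Pr(B=k).
\end{align*}
De Moivre's identity
\(\E[(B-Mp)\mathbf 1\{B\ge k\}]=(1-p)k\Pr(B=k)\) gives
\[
(1-p)k\Pr(B=k)
=\E\bigl[(B-k)\bigl(\mathbf 1\{B\ge k\}-\Pr(B\ge k)\bigr)\bigr]
\le g_k(p).
\]
The function \(\mu\) is continuous and piecewise polynomial, and we have
shown that \(\mu'\ge-2\mu/(1-p)\) outside a finite set. The monotonicity
follows. Since \(\gamma_r\ge b_r\), \eqref{eq:gammabound} yields
\[
\rho_m(b)\ge(1-\alpha)^2\sum_r\frac{\mu(b_r)}{(1-b_r)^2}
\ge(1-\alpha)^2\Phi_M(b).
\]

\emph{Step 4: comparison with \(\Psi_M\).} A median minimizes absolute
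deviation over all real centers. Comparing with the centers \(0\) and
\(Mb_r\) gives \(\Phi_M\le\Psi_M\). Conversely, let \(V\) be the
difference of two independent copies of \(N_r\), and put
\(v=\E V^2=2Mb_r(1-b_r)\ge Mb_r\). As \(V\) is a sum of independent
symmetric variables in \(\{-1,0,1\}\), we have \(\E V^4\le v+3v^2\).
H\"older's inequality gives
\[
2M\mu(b_r)\ge\E|V|\ge\frac{(\E V^2)^{3/2}}{(\E V^4)^{1/2}}
\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min\{v,\sqrt v\}.
\]
This completes \eqref{eq:minimax}.

\emph{Step 5: the asymptotic constant.} Let \(k_r=Mb_r+O(1)\). By the
central limit theorem and bounded second moments, \(\sqrt m\,\E D\)
converges to the right side of \eqref{eq:constant}.

For the lower bound, fix \(0<w<\min_rb_r\). Let \(\cX\) consist of points
\(U_r\) with unknown probabilities \(p_r\in(b_r-w,b_r)\), disjoint
intervals \(I_r\) of length \(w\) carrying Lebesgue measure, and one point
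carrying the remaining probability. Let \(T_r\) rank \(U_r\) first, then
\(I_r\) from left to right, and then everything else. Then
\(Q_0(\cR\cap I_r)=b_r-p_r\). Since \(Q_0\) is known on \(I_r\), every
method defines estimators
\(\widetilde p_r=b_r-Q_0(\widetilde\cR\cap I_r)\), and
\[
\|\widetilde p-p\|_1\le Q_0(\widetilde\cR\sd\cR).
\]

This is a regular multinomial model with inverse Fisher information
\(\Sigma=\operatorname{diag}(p)-pp^{\top}/(1-Jw)\). The local asymptotic
minimax theorem \cite[Theorem~8.11]{vaart} states that, for a bowl-shaped
loss applied to \(\sqrt m(\widetilde p-p)\), the limiting local maximum
risk is at least the expected loss under \(\mathcal N(0,\Sigma)\). Apply
it with the \(\ell_1\) loss at \(p_r=b_r-w/2\). This gives
\[
\liminf_m\sqrt m\,\rho_m(b)\ge\sum_r\sqrt{2\Sigma_{rr}/\pi}.
\]
Letting \(w\to0\) proves \eqref{eq:constant}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:attribution}}
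\label{app:attribution}

\begin{proof}
If \(\widehat\tau(x)\ne\tau(x)\), then \(x\in\widehat\cA_r\sd\cA_r\) for
\(r=\min\{\widehat\tau(x),\tau(x)\}\). Summing
Proposition~\ref{prop:contraction} over \(r\) proves
\eqref{eq:attr-general}.

Put \(\beta=\alpha/J\). For unbiased counts,
\(\E|W_r-\beta|\le\sqrt{\beta/M}\). Also
\(\{\widehat\tau\ne\tau\}\subseteq\widehat\cR\cup\cR\), whose expected
probability is at most \(2\alpha\). This proves part 1.

For the lower bounds, put \(q=\lfloor J/2\rfloor\) and \(q'=J-q\). Call
the first \(q\) stages \emph{sources} and the others \emph{relays}. All
relays use the same statistic. The sample spaces below are disjoint unions
of points and of intervals carrying Lebesgue measure. One further point
carries the remaining probability, which is positive because
\(\alpha<1/2\). Each statistic ranks unmentioned points last.

\medskip
\emph{Part 2.} Take one interval \([0,2\beta]\) for each source, ranked
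from left to right by that source. Take another interval
\([0,(q'+1)\beta]\), called the \emph{track}. The relay statistic ranks
the left halves of the source intervals first, and then the track from
left to right. In the population chain, the sources remove exactly the
left halves, and relay \(j\) ends at position \(j\beta\) of the track.

For the calibrated chain, define
\[
Z=\sum_{s=0}^{q-1}(\beta-W_s)_+,\qquad
y_j=\sum_{r=q}^{q+j-1}W_r-Z,\qquad j=1,\ldots,q'.
\]
Suppose that \(D<\beta/2\). The sources then leave probability \(Z\) in
the left halves, and relay \(j\) ends at \(y_j\), with
\(|y_j-j\beta|<\beta/2\). The intervals between \(y_j\) and \(j\beta\) are
disjoint, and their points are misattributed. Thus the loss is at least
\(\sum_j|y_j-j\beta|\) on this event.

By \eqref{eq:mean}, applied conditionally on the counts,
\(\Pr(D\ge\beta/2)=o(m^{-1/2})\). Furthermore,
\(\E|y_j-j\beta|\ge\E(j\beta-y_j)=\E Z\). By \eqref{eq:betabin} and the
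central limit theorem,
\[
\liminf_m\sqrt m\,\E Q_0(\widehat\tau\ne\tau)
\ge qq'\sqrt{\frac{\beta(1-\beta)}{2\pi}}\ge c\sqrt{\alpha J^3}.
\]

\medskip
\emph{Part 3.} An attribution determines a rejection region, and its loss
is at least the loss of that region. For \(J<1024\), the claim therefore
follows from Proposition~\ref{prop:minimax} after decreasing \(c\). Assume
that \(q\ge512\), and put
\[
d=\lceil\log_2(4q)\rceil,\qquad
h=\min\Bigl\{\frac\beta q,\sqrt{\frac\beta{8dm}}\Bigr\}.
\]
Then \(q\ge32d\) and \(dh\le\beta\).

\emph{The model.} For each source \(s\) and \(i=1,\ldots,d\), take points
\(U_{si},V_{si},C_{si}\) with respective probabilities
\[
\beta/d-h\xi_{si},\qquad \beta/d-h(1-\xi_{si}),\qquad h,
\]
where the bits \(\xi_{si}\in\{0,1\}\) are unknown. Add a track
\([0,q'\beta]\). Source \(s\) ranks its points \(U_{si}\) first, followed
by \(C_{s1},\ldots,C_{sd}\) in that order. The relay statistic ranks all
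\(C_{si}\) with even \(i\) first, and then the track from left to right.

Put \(S_s=\sum_i\xi_{si}\). In the population chain, source \(s\) removes
its points \(U_{si}\) and exactly the first \(S_s\) points \(C_{si}\). The
surviving \(C_{si}\) with even \(i\) have total probability
\[
Z=h\sum_s\bigl(\lfloor d/2\rfloor-\lfloor S_s/2\rfloor\bigr)\le q\beta/2 .
\]
Hence almost every track point \(y\le q\beta/2\) is first rejected by
relay number \(\lceil(y+Z)/\beta\rceil\).

\emph{Two priors.} Under \(\Pi_0\), let the vectors
\((\xi_{s1},\ldots,\xi_{sd})\) be independent and uniform among those with
even sum. Define \(\Pi_1\) in the same way with odd sums. As \(d\ge3\),
the bits are fair and pairwise independent under both priors. Therefore
\[
\E_{\Pi_1}Z-\E_{\Pi_0}Z=hq/2,\qquad
\operatorname{Var}_{\Pi_0}Z=\operatorname{Var}_{\Pi_1}Z=h^2qd/16 .
\]
Put \(z_0=\E_{\Pi_0}Z+hq/8\) and \(g=hq/4\le\beta/4\). Chebyshev's
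inequality and \(4d/q\le1/8\) give
\begin{equation}
\label{eq:separation}
\Pi_0(Z\ge z_0)\le1/8,\qquad \Pi_1(Z\le z_0+g)\le1/8 .
\end{equation}

\emph{The draws do not separate the priors.} Condition on the draws with
each pair \(\{U_{si},V_{si}\}\) merged into one point. The law of this
information does not depend on \(\xi\). Let \(n_{si}\) be the number of
draws in that pair. What remains to be observed in the pair is \(n_{si}\)
Bernoulli trials with success probability \((1\pm\eta)/2\), where the sign
is determined by \(\xi_{si}\) and
\[
\eta=\frac h{2\beta/d-h}\le\frac{hd}\beta .
\]
The two possible laws \(P_{si}^0\) and \(P_{si}^1\) have Hellinger
affinity \((1-\eta^2)^{n_{si}/2}\). Their total variation distance is
therefore at most \(\{1-(1-\eta^2)^{n_{si}}\}^{1/2}\le\eta\sqrt{n_{si}}\).

For source \(s\), the even mixture minus the odd mixture equals
\[
2^{1-d}\bigotimes_{i=1}^d(P_{si}^0-P_{si}^1).
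\]
The total variation distance between these mixtures is thus the product of
the \(d\) individual distances. The multinomial counts satisfy
\(\E\prod_in_{si}\le(2m\beta/d)^d\). Summing over the conditionally
independent sources and applying Jensen's inequality, the distance between
the two marginal laws of the draws is at most
\begin{equation}
\label{eq:tv}
\sum_s\E\prod_i\eta\sqrt{n_{si}}
\le q\Bigl(\frac{2h^2dm}\beta\Bigr)^{d/2}\le q2^{-d}\le\frac14 .
\end{equation}

\emph{The resulting loss.} Let \(\mathcal Y\) be the set of track points
\(y\in[0,\lfloor q/2\rfloor\beta]\) for which \((y+z_0,\,y+z_0+g)\)
contains a multiple \(j\beta\). By periodicity, \(\mathcal Y\) has length
\(\lfloor q/2\rfloor g\). For \(y\in\mathcal Y\), the correct relay number
is at most \(j\) when \(Z<z_0\), and exceeds \(j\) when \(Z>z_0+g\).

The value \(\widetilde\tau(y)\) thus defines a test between the priors. By
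\eqref{eq:separation} and \eqref{eq:tv}, the probabilities of
\(\widetilde\tau(y)\ne\tau(y)\) under the two priors sum to at least
\(1-\frac14-\frac18-\frac18=\frac12\). Every null law in the model equals
Lebesgue measure on the track. Integrating over \(\mathcal Y\) and
averaging the two priors gives
\[
\sup_{Q_0}\E Q_0(\widetilde\tau\ne\tau)
\ge\frac{\lfloor q/2\rfloor\,hq}{16}
\ge c\min\left\{\alpha,\sqrt{\frac{\alpha J^3}{M\log J}}\right\}.
\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bracket}}
\label{app:bracket}

\begin{proof}
Assume that \eqref{eq:bracket} holds at all stages before \(r\). Then
\[
\widehat\cA_{r-1}(k^+)\subseteq\cA'_{r-1}\subseteq\widehat\cA_{r-1}(k^-).
\]
The tail \(H'_r\) contains at least \(n_r\ge k_r^-\) draws from
\(\widehat\cA_{r-1}(k^-)\). It therefore contains the \(k_r^-\) largest of
them, and hence contains \(\widehat H_r(k^-)\). It contains at most
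\(n_r<k_r^+\) draws from \(\widehat\cA_{r-1}(k^+)\), so it omits the
\(k_r^+\)th largest. Since tails are nested, it lies in
\(\widehat H_r(k^+)\). Induction proves \eqref{eq:bracket}.

For the population chain, \(n_r\sim\Bin(m,b_r)\). Inclusion of tails
reverses the order of their boundaries, so a union bound proves part 1.

For part 2, take \(k^-_r=k_r\) and \(k^+_r=k_r+1\), and let \(W^\pm\) be
the corresponding realized budgets. By \eqref{eq:bracket} and
\eqref{eq:onesided}, for every \(r\),
\[
Q_0(\cA'_r\sd\cA_r)\le\sum_s\bigl\{(b_s-W_s^-)_++(W_s^+-b_s)_+\bigr\}.
\]
By \eqref{eq:betabin}, the \(s\)th summand has mean
\[
\frac{\E(N_s-k_s)_++\E(k_s+1-N_s)_+}M\le\frac{\E|N_s-k_s|+1}M .
\]
Finally, for a fixed finite chain, Proposition~\ref{prop:consistency}
applies to both bracketing chains. The regions and boundaries of
\((H'_r)\) lie between theirs, so they converge as stated. Its empirical
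rates depend only on \(k\), and its true conditional rates are
\(1-Q_0(\cA'_r)/Q_0(\cA'_{r-1})\), which converge to \(\gamma_r\).
\end{proof}

\end{document}
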